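\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{S}}
\allowdisplaybreaks

\begin{document}

\title{Joint Source-Channel Coding with Vanishing Leakage for the AWGN Channel with Feedback: The Exact High-SNR Distortion at Fixed Blocklength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise-free feedback makes weak secrecy free on the additive white Gaussian noise (AWGN) wiretap channel when the blocklength grows. We show that secrecy is not free for an analog source at a fixed blocklength, and we compute its cost. For every source with a density and a finite moment of order greater than two, we determine the optimal mean-squared error up to a factor $1+o(1)$ as the signal-to-noise ratio (SNR) grows and the leakage vanishes. We do so for a single source symbol and for a memoryless stream decoded symbol by symbol. The answer is the Shannon lower bound with its two entropies replaced by R\'enyi entropies; a single symbol also loses one channel use. For a real Gaussian stream with one channel use per symbol, the loss is a factor $9\sqrt3/(2\pi)$, or $3.95$ dB, and it is approached with channel inputs that follow the semicircle law. For streams with one channel use per symbol, we also find the high-SNR distortion at every positive leakage level as the value of a convex program. Finally, for a real Gaussian symbol with excess-distortion probability $\varepsilon$, again at high SNR and vanishing leakage, the smallest distortion threshold grows as an explicit constant times $\ln^2(1/\varepsilon)$ for small $\varepsilon$. For the Schalkwijk-Kailath scheme it grows as $\ln(1/\varepsilon)$.
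\end{abstract}

\section{Introduction}

\subsection{Problem formulation}

We study the joint source-channel coding (JSCC) model of Su, Yang, Qi, He, Dai and Tang \cite{Su}. Alice sends an analog source to Bob over an AWGN channel with noise-free feedback, and an eavesdropper taps both links:
\begin{equation}\label{model}
Y_i=X_i+\eta_i,\qquad Z_i=X_i+\eta_{e,i},\qquad \widetilde Z_i=Y_i+\widetilde\eta_{e,i}.
\end{equation}
Source and channel symbols lie in $\R^k$, and $Y_i$ is fed back once the whole vector has been received. The model of \cite{Su} has $k=1$, and $k=2$ is the complex channel. All noise coordinates are independent centered Gaussians. Their variances in (\ref{model}) are $1$, $\sigma_e^2$ and $\widetilde\sigma_e^2$, where the last two are fixed, positive and finite.

The source symbols are i.i.d.\ and independent of the noises. Throughout the paper we assume that they have a density $p$ and that
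\begin{equation}\label{moment}
\E|S|^{2+\theta}<\infty\quad\text{for some }\theta>0 .
\end{equation}

\begin{definition}
A $(J,N,P)$-code sends $S_1,\dots,S_J$ in $J$ consecutive frames of $N$ channel uses each.
\begin{itemize}
\item In frame $j$, Alice sends $X_i=\varphi_i(S^j,\Omega,Y^{i-1})$, where $\Omega$ is her private randomness. The inputs satisfy $\sum_{i=1}^{JN}\E|X_i|^2\le JNkP$.
\item At the end of frame $j$, Bob outputs $\hS_j=\psi_j(Y^{jN})$.
\end{itemize}
The distortion and the leakage rate of the code are
\begin{equation}
\frac1{Jk}\sum_{j=1}^J\E|S_j-\hS_j|^2\qquad\text{and}\qquad \frac1{JN}I(S^J;Z^{JN},\widetilde Z^{JN}).
\end{equation}
\end{definition}

Consider codes with leakage rate at most $\delta$. In the \emph{one-shot} model, which is that of \cite{Su}, $J=1$ and the infimum of the distortion is $D_{\rm one}(N,P,\delta)$. In the \emph{streaming} model, $J$ is arbitrary and the infimum is $D_{\rm str}(N,P,\delta)$. We write $\delta=0^+$ for the limit $\delta\downarrow0$. In the streaming model this limit is the usual weak secrecy.

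The fidelity criterion of \cite{Su} is the excess-distortion probability. For this criterion, $d^*(N,P,\varepsilon,\delta)$ is the infimum of the thresholds $d$ for which some one-shot code has leakage rate at most $\delta$ and $\PP[|S-\hS|^2\ge d]\le\varepsilon$. The $\delta$-secrecy capacity of \cite{Su} is the reciprocal of the least $N$ at which a given threshold is attainable.

\subsection{Literature review}

Shannon \cite{Shannon} obtained secrecy from a shared key, and Wyner \cite{Wyner} obtained it from channel noise. Ahlswede and Cai \cite{AC} showed that feedback can supply a key. For the channel (\ref{model}), G\"und\"uz, Brown and Poor \cite{GBP} proved that the Schalkwijk-Kailath (SK) scheme \cite{SK} is weakly secure, so that secrecy does not reduce capacity; see also \cite{Li,Ding}. Without an eavesdropper, the linear scheme of Elias \cite{Elias,GN} meets Shannon's distortion bound for a Gaussian source at every blocklength.

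Su et al.\ \cite{Su} asked what remains of this picture at finite blocklength. They bounded the leakage of the linear scheme and derived a converse with the tools of \cite{KV,TFT}. Their converse does not depend on $\delta$, and they left open the problem of finding one that uses the secrecy constraint.

Secure Gaussian JSCC with long source blocks is studied in \cite{WN,YLL}, and zero-delay secure source coding in \cite{KM}. Encryption of analog signals goes back to Wyner \cite{Wyner79} and Gersho \cite{Gersho}. To our knowledge, the optimal distortion of a finite-dimensional analog cipher on the AWGN channel has not been determined, even at high SNR with an unlimited key and one channel use.

Our proofs use several known ideas. The one-time pad on a torus is the crypto lemma \cite{Forney}. The R\'enyi entropy of order $k/(k+2)$ and the associated compander come from fixed-rate quantization \cite{PD,Zador}. R\'enyi-type converses for finite-dimensional JSCC without secrecy appear in \cite{TZI}, and the densities of maximal R\'enyi entropy were found in \cite{CHV,LYZ}. Our converses start from a change of measure of the kind used in \cite{PPV,KV,Su}.

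\subsection{Contribution of this paper}

We give converses that use the secrecy constraint, together with schemes that meet them.
\begin{itemize}
\item Theorem \ref{th1} gives $D_{\rm one}$ and $D_{\rm str}$ in closed form, up to a factor $1+o(1)$, at fixed blocklength as $P\to\infty$ and $\delta\to0$. The same formula holds at fixed SNR as $N\to\infty$, provided that $\delta\downarrow0$ first.
\item Theorem \ref{th2} gives the whole high-SNR tradeoff between distortion and leakage for streams with $N=1$.
\item Theorem \ref{th3} treats the source and criterion of \cite{Su}. At high SNR and vanishing leakage, it determines $d^*$ up to a factor that tends to one as $\varepsilon\to0$.
\end{itemize}

\subsection{Notation}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $X^n=(X_1,\dots,X_n)$ and $X_2^n=(X_2,\dots,X_n)$. The density of $\mathcal N(0,v{\rm I})$ is $\phi_v$, in the dimension of its argument, and $\phi=\phi_1$. A density with an empty argument equals $1$. The torus $\T^k$ is $[0,1)^k$ with addition modulo $1$. Cubes and boxes are parallel to the axes. The R\'enyi entropy is $h_\beta(f)=\frac1{1-\beta}\ln\int f^\beta$, and $h_1$ is the differential entropy. We put
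\begin{equation}
\alpha=\frac{k}{k+2},\qquad \|f\|_\alpha=\Big(\int f^\alpha\Big)^{1/\alpha}.
\end{equation}
By (\ref{moment}) and H\"older's inequality, $\|p\|_\alpha<\infty$.

\section{Preliminaries}

We first recall the linear recursion of \cite{Elias,SK}, with the minimum mean-squared error first step used in \cite{Su}. Suppose Alice knows a vector $W$ that is independent of the noise to come and satisfies $\E|W|^2\le kv$. Given a power $P'>0$, put $\kappa=1/(1+P')$, $\epsilon_0=W$, and
\begin{equation}\label{sk}
X_i=\sqrt{\frac{P'}{v\kappa^{i-1}}}\,\epsilon_{i-1},\qquad 
\epsilon_i=\epsilon_{i-1}-\kappa\sqrt{P'v\kappa^{i-1}}\;Y_i .
\end{equation}
Bob knows $W-\epsilon_i$. By induction, $\epsilon_i-\kappa^iW$ is independent of $W$ and has law $\mathcal N(0,v\kappa^i(1-\kappa^i){\rm I})$. Three facts follow.
\begin{itemize}
\item[(F1)] $\E|X_i|^2\le kP'$ for all $i$.
\item[(F2)] If $W\sim\mathcal N(0,v{\rm I})$, then $\epsilon_m\sim\mathcal N(0,v(1+P')^{-m}{\rm I})$.
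\item[(F3)] The vector $(W-\epsilon_m)/(1-\kappa^m)$ equals $W$ plus independent Gaussian noise of variance $v/((1+P')^m-1)$ per coordinate.
\end{itemize}
For $S\sim\mathcal N(0,\sigma_s^2{\rm I})$, (F2) and Shannon's bound show that the optimal distortion without secrecy is $\sigma_s^2(1+P)^{-N}$ in both models.

We also need an auxiliary model with a key.

\begin{definition}
A keyed code with $n$ channel uses and power $P$ sends one symbol $S$. Alice and Bob share a key $K$, Alice has private randomness $\Omega$, and $(K,\Omega)$ is independent of the source and the noises. The inputs are $X_i=\varphi_i(S,K,\Omega,Y^{i-1})$ with $\E|X^n|^2\le nkP$, and the estimate is $\hS=\psi(K,Y^n)$.
\end{definition}

\begin{lemma}[One idle channel use supplies the key]\label{lkey}
Let $\delta>0$. Suppose a keyed code with $n$ channel uses and power $P$ has $K$ uniform on $[0,1)$ and $I(S;X^n,Y^n)\le n\delta$. Then $D_{\rm str}(n,P,\delta)$ is at most its distortion. Moreover, there is a $(1,n+1,\frac{nP}{n+1})$-code with leakage rate at most $\delta$ and the same law of $(S,\hS)$.
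\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appA}.
\end{IEEEproof}

By splitting its digits, such a key yields any finite number of independent keys, each uniform on a torus or on a finite set.

\section{The Cost of Secrecy}

For an integer $n\ge0$ and $v\in\R^k$, define
\begin{equation}\label{const}
\begin{gathered}
u_n(v)=\Big(1-\frac{|v|^2}{nk+k+2}\Big)_+,\qquad \rho_n=\frac{nk+2}{nk+k+2},\\
c_n=\frac{\Gamma\big(\frac{nk+k}2+1\big)}{\big(\pi(nk+k+2)\big)^{k/2}\,\Gamma\big(\frac{nk}2+1\big)},\qquad M_n=c_n^{2/k}\rho_n^{\,n}.
\end{gathered}
\end{equation}
Let $\mu_n=c_nu_n^{nk/2}\one\{u_n>0\}$. The beta integral shows that $\mu_n$ is a probability density with second moment $k$. Hence
\begin{equation}\label{ident}
\frac{c_n}{\rho_n}\int u_n^{1+nk/2}=1,\qquad\text{and}\qquad \Big(\int\mu_n^{1+2/(nk)}\Big)^n=M_n\quad(n\ge1).
\end{equation}
Stirling's formula gives $M_n\to1/(2\pi e)$. For $k=n=1$, $\mu_1$ is the semicircle density on $[-2,2]$ and $M_1=3/(4\pi^2)$.

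To state both models at once, put
\begin{equation}\label{nP}
(n,\bar P)=\begin{cases}(N,\,P)&\text{in the streaming model, }N\ge1,\\[2pt] \big(N-1,\,\frac{NP}{N-1}\big)&\text{in the one-shot model, }N\ge2.\end{cases}
\end{equation}

\subsection{Main Results}

\begin{theorem}[Optimal distortion at vanishing leakage]\label{th1}
Fix $k$ and a density $p$ satisfying (\ref{moment}). Let $D$ denote $D_{\rm str}$ or $D_{\rm one}$. Then
\begin{equation}\label{main}
D(N,P,\delta)=(1+o(1))\,\|p\|_\alpha\,M_n\,(1+\bar P)^{-n}
\end{equation}
in each of the following regimes:
\begin{itemize}
\item[(a)] $N$ is fixed, $P\to\infty$, and $\delta=\delta(P)>0$ tends to zero at any speed;
\item[(b)] $\delta=0^+$, $N\to\infty$, and $P=P(N)$ satisfies $(1+\bar P)^n\to\infty$ (for example, $P$ is fixed).
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For the converse, vanishing leakage makes the channel inputs independent of the source in the limit. We may therefore reweight the source from $p$ to $p^\alpha$ without changing the transmitted energy. The scheme compands the source into a torus, adds the key, shapes the result into $\mu_n$, and then refines Bob's estimate at a power that depends only on the ciphertext. Details are in Section \ref{pf1}.
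\end{IEEEproof}

\begin{remark}
The Shannon lower bound on the distortion is $\exp\{\frac2k[h_1(p)-h_1(\phi)]\}(1+P)^{-N}$, where $\phi$ maximizes $h_1$ among densities with second moment $k$. The constant in (\ref{main}) is
\begin{equation}
\|p\|_\alpha M_n=\exp\Big\{\frac2k\Big[h_{\frac k{k+2}}(p)-h_{1+\frac2{nk}}(\mu_n)\Big]\Big\},
\end{equation}
and $\mu_n$ maximizes $h_{1+2/(nk)}$ under the same constraint \cite{CHV,LYZ}. Unlike the constant in Zador's theorem \cite{Zador}, this one is explicit in every dimension.
\end{remark}

For a random vector $V\in\R^k$ defined jointly with $S\sim p$, define the finite measure
\begin{equation}
\nu(B)=\E\big[p(S)^{\alpha-1}\one\{V\in B\}\big].
\end{equation}
We also write $\nu$ for its density, and we set $\int\nu^{1/\alpha}=\infty$ if it has none. Let
\begin{equation}\label{Psi}
\Psi(\delta)=\inf\Big\{\int\nu(v)^{1/\alpha}dv:\ I(S;V)\le\delta,\ \ \E|V|^2\le k\Big\}.
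\end{equation}
This is a convex program in the conditional law of $V$ given $S$.

\begin{theorem}[Distortion at every leakage level]\label{th2}
Fix $k$ and a density $p$ satisfying (\ref{moment}). For every $0<\delta<\infty$,
\begin{equation}
\lim_{P\to\infty}P\,D_{\rm str}(1,P,\delta)=\Psi(\delta).
\end{equation}
If $S\sim\mathcal N(0,\sigma_s^2{\rm I})$, then $\Psi(\delta)>\sigma_s^2$. Thus no finite leakage level allows Shannon's bound to be approached at high SNR.
\end{theorem}
\begin{IEEEproof}
See Section \ref{pf2}.
\end{IEEEproof}

\begin{theorem}[Excess distortion]\label{th3}
Let $k=1$ and $S\sim\mathcal N(0,\sigma_s^2)$. Fix $N\ge2$ and $0<\varepsilon\le1/e$, and put $L=\ln(1/\varepsilon)$. Let $P\to\infty$, and let $\delta=\delta(P)>0$ tend to zero. Then every limit point of
\begin{equation}
\frac{1}{\pi\sigma_s}\sqrt{\frac{d^*(N,P,\varepsilon,\delta)}{M_{N-2}}\Big(\frac{NP}{N-1}\Big)^{N-1}}
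\end{equation}
lies in the interval $[\,L-\ln L-N,\ L\,]$.
\end{theorem}
\begin{IEEEproof}
See Section \ref{pf3}.
\end{IEEEproof}

\begin{remark}
The converses allow randomized encoders and use only the forward tap $Z$. The schemes have deterministic encoders, as in \cite{Su}, and they use the feedback to arbitrarily fine precision. None of the limits depends on $\sigma_e^2$ or $\widetilde\sigma_e^2$.
\end{remark}

\begin{remark}
Theorem \ref{th1} is consistent with \cite{GBP,Su}. The SK scheme leaks a positive amount per source symbol, and its leakage rate vanishes only because $N$ grows. In regime (b), the leakage is sent to zero before $N$ grows.
\end{remark}

\subsection{Numerical Example}

For a Gaussian source, $\|p\|_\alpha=2\pi\sigma_s^2(1+2/k)^{1+k/2}$. By Theorem \ref{th1}, weak secrecy multiplies the optimal high-SNR distortion of a stream by $2\pi(1+2/k)^{1+k/2}M_N$. Some values of this factor are listed below.
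\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cccc}
 & $N=1$ & $N=2$ & $N=3$ & $N\to\infty$\\ \hline
$k=1$ & $\frac{9\sqrt3}{2\pi}=2.481$ & $2.351$ & $2.269$ & $\frac{3\sqrt3}{e}=1.912$\\
$k=2$ & $\frac{16}9=1.778$ & $1.688$ & $1.638$ & $\frac4e=1.472$
\end{tabular}
\end{center}
For $k=2$ the factor is $4\big(\frac{N+1}{N+2}\big)^{N+1}$.

Under the excess-distortion criterion, the cost is unbounded in $\varepsilon$, even if the idle channel use is not counted. By (F2), the SK scheme with $n$ channel uses and power $\bar P$ attains a threshold of about $2L\sigma_s^2\bar P^{-n}$ for small $\varepsilon$. By Theorem \ref{th3}, vanishing leakage requires about $\pi^2M_{n-1}L^2\sigma_s^2\bar P^{-n}$. The coefficient $\pi^2M_{n-1}$ is $\pi^2/12$ for $N=2$ and $3/4$ for $N=3$.

\section{Proofs}

In this section and in Appendix \ref{appB}, $n$ is given by (\ref{nP}) and we write $P$ for $\bar P$. The channel uses of a one-shot code are numbered $0,1,\dots,n$. For a streaming code, $(S,X^n,\eta^n,\hS)$ refers to a frame chosen uniformly at random. In both cases $\E|X^n|^2\le nkP$, and the distortion is $\E|S-\hS|^2/k$. Put
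\begin{equation}
V_i=X_i/\sqrt P,\qquad \Delta=P^{n/2}(S-\hS).
\end{equation}
All three converses rest on the following lemma.

\begin{lemma}[Limits of codes]\label{llim}
Fix $n$. Take a sequence of streaming codes whose leakage rates have upper limit at most $\delta_0<\infty$, or a sequence of one-shot codes whose leakage rates tend to $\delta_0=0$.

(a) Suppose $P\to\infty$. Along a subsequence, $(S,V^n,\eta^n,\Delta)$ converges in law, with $\Delta$ taking values in $\R^k\cup\{\infty\}$. The limit has the following properties.
\begin{itemize}
\item[(L1)] $S\sim p$, and for each $i$ the vector $(\eta_i,\dots,\eta_n)$ is standard Gaussian and independent of $(S,V^i,\eta^{i-1})$.
\item[(L2)] $\E|V^n|^2\le nk$ and $I(S;V^n)\le n\delta_0$.
\item[(L3)] For every lower semicontinuous $T\ge0$ on $\R^k\times\R^{nk}\times\R^k$,
\begin{equation}\label{L3}
\E\left[\one\{\Delta\ne\infty\}\frac{T(S,V^n,\Delta)}{p(S)\phi(\eta^n)}\right]\le\int\Big(\sup_s\int T(s,v,z)\,dz\Big)dv .
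\end{equation}
\end{itemize}

(b) Suppose $P$ is fixed, $\delta_0=0$, and the distortions are bounded. Along a subsequence, $(S,X^n,\eta^n,\hS)$ converges in law. The limit satisfies (L1) and (L2). With $Y^n=X^n+\eta^n$, it also satisfies, for every continuous $T\ge0$,
\begin{equation}\label{cm}
\E\left[\frac{T(S,\hS,Y^n)}{p(S)\phi(\eta^n)}\right]\le\int\Big(\sup_{\hat s}\int T(s,\hat s,y)\,ds\Big)dy .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{appB}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th1}}\label{pf1}

By Lusin's theorem, there are compact sets $A$ on which $p$ is continuous and positive and for which $a=\int_Ap^\alpha$ is arbitrarily close to $\int p^\alpha$. Fix such a set, and write $\one_A$ for $\one\{S\in A\}$. Extend $p^{\alpha-1}$ from $A$ to a uniformly continuous function $w$ on $\R^k$ that lies between two positive constants. Then
\begin{equation}\label{w}
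w^{1+k/2}p=1\ \text{ on }A,\qquad \E[\one_Aw(S)]=a .
\end{equation}

\subsubsection{Converse in regime (a)}

Take codes for which $P^n$ times the distortion tends to $D_0=\liminf P^nD$. We may assume that $D_0$ is finite. Pass to the limit in Lemma \ref{llim}(a). By Fatou's lemma, $\E|\Delta|^2\le kD_0$. By (L2), $V^n$ is independent of $S$.

Write $c=c_n$, $\rho=\rho_n$ and $\tau^2=(ac)^{2/k}\rho^{n-1}$. Define
\begin{equation}
T(s,v,z)=\frac c\rho\,u_n(v_1)^{1+nk/2}\;\phi_{u_n(v_1)/\rho}(v_2^n)\;\phi_{\tau^2w(s)u_n(v_1)}(z)
\end{equation}
where $u_n(v_1)>0$, and $T=0$ elsewhere. This function is lower semicontinuous, and by (\ref{ident}) the right side of (\ref{L3}) equals $1$. Abbreviate $u=u_n(V_1)$ and $w=w(S)$. On the event $\{S\in A,\ u>0\}$, (\ref{w}) and the choice of $\tau$ give
\begin{equation}
\frac{T(S,V^n,\Delta)}{p(S)\phi(\eta^n)}=\frac{wu}{a\rho}\,e^{\Lambda},\qquad 
\Lambda=\frac{|\eta^n|^2}2-\frac{\rho|V_2^n|^2}{2u}-\frac{|\Delta|^2}{2\tau^2wu}.
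\end{equation}
Therefore
\begin{align}
1&\overset{(i)}\ge\frac1{a\rho}\,\E\Big[\one_Awu\Big(1+\frac{|\eta^n|^2}2\Big)-\frac\rho2\one_Aw|V_2^n|^2-\frac{|\Delta|^2}{2\tau^2}\Big]\notag\\
&\overset{(ii)}\ge\frac{nk+2}{2\rho}\,\E u-\frac12\E|V_2^n|^2-\frac{kD_0}{2a\rho\tau^2}\notag\\
&\overset{(iii)}\ge\frac{nk+k+2-\E|V^n|^2}2-\frac{kD_0}{2a\rho\tau^2}
\ \ge\ 1+\frac k2-\frac{kD_0}{2a\rho\tau^2}.
\end{align}
Step $(i)$ uses (\ref{L3}) and $e^\Lambda\ge1+\Lambda$, and drops indicators from the negative terms. Step $(ii)$ uses the mutual independence of $S$, $V_1$ and $\eta^n$, and the independence of $S$ and $V_2^n$; this is where secrecy enters. Step $(iii)$ uses $u\ge1-|V_1|^2/(nk+k+2)$.

Hence $D_0\ge a\rho\tau^2=a^{1/\alpha}M_n$. Letting $a\to\int p^\alpha$ gives $D_0\ge\|p\|_\alpha M_n$.

\subsubsection{Converse in regime (b)}

For fixed $n$ and $P$, take codes whose leakage rates tend to zero and whose distortions tend to the optimal value $D$ at $\delta=0^+$. In the limit of Lemma \ref{llim}(b), $X^n$ is independent of $S$ and $\E|S-\hS|^2\le kD$. Apply (\ref{cm}) with
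\begin{equation}
T(s,\hat s,y)=\phi_{1+P}(y)\,\phi_{\tau^2w(s)}(s-\hat s),\qquad \tau^2=\frac{a^{2/k}}{2\pi e}(1+P)^{-n}.
\end{equation}
The right side is $C_\tau=\sup_{\hat s}\int\phi_{w(\hat s+\tau z)}(z)\,dz$. Since $w$ is uniformly continuous and lies between positive constants, $C_\tau\to1$ as $\tau\to0$. For $S\in A$, the integrand on the left side equals $\frac wa e^\Lambda$, where now
\begin{equation}
\Lambda=\frac k2+\frac{|\eta^n|^2}2-\frac{|Y^n|^2}{2(1+P)}-\frac{|S-\hS|^2}{2\tau^2w}.
\end{equation}
By (L1) and (L2), $\E[\one_Aw|\eta^n|^2]=ank$ and $\E[\one_Aw|Y^n|^2]\le ank(1+P)$. So $e^\Lambda\ge1+\Lambda$ gives
\begin{equation}
C_\tau\ge1+\frac k2-\frac{kD}{2a\tau^2}.
\end{equation}
In regime (b) we have $\tau\to0$, and thus $D\ge(1-o(1))\frac{a^{1/\alpha}}{2\pi e}(1+P)^{-n}$. Since $M_n\to1/(2\pi e)$, letting $a\to\int p^\alpha$ completes the converse.

\subsubsection{Coding procedure}\label{scheme}

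The scheme uses two maps, both constructed in Appendix \ref{appC}.

\begin{lemma}[Compander]\label{lcomp}
Let $f\ge0$ satisfy $\int(1+|s|^{2+\theta})f(s)\,ds<\infty$, and let $\zeta>0$. There is a constant $b$ such that, for all small $\tau>0$, there are maps $G:\R^k\to\T^k$ and $H:\T^k\to\R^k$ with $|H|\le\tau^{-b}$ and
\begin{equation}
\int|s-H(G(s)+\xi)|^2f(s)\,ds\le(\|f\|_\alpha+\zeta)|\xi|^2+\tau^3\qquad\text{whenever }|\xi|\le\sqrt\tau .
\end{equation}
\end{lemma}

\begin{lemma}[Shaper]\label{lshape}
Let $n_0\ge1$ and $\zeta>0$. There are a partition of $[0,1)^k$ into finitely many cubes and a map $F:[0,1)^k\to\R^k$ with the following properties. On each cube, $F$ is a dilation by some factor $\lambda>0$ followed by a translation. The images of distinct cubes are at positive distance. For $U$ uniform on $[0,1)^k$ and $\lambda=\lambda(U)$,
\begin{equation}
\E|F(U)|^2\le k,\qquad \big(\E\lambda^{-2/n_0}\big)^{n_0}\le M_{n_0}+\zeta .
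\end{equation}
\end{lemma}

We construct a keyed code with $K$ uniform on $\T^k$. In regime (a), let $m=1$ and $n_0=n$. In regime (b), let $m=\lceil n/2\rceil$ and let $n_0$ be a large constant. Put $\ell=n-m+1$ and $\tau=(1+P)^{-n/2}$. In both regimes, eventually $\ell\ge n_0$, and both $(1+P)^m$ and $(1+P)^\ell$ are at least a fixed positive power of $1/\tau$. Take $G$ and $H$ from Lemma \ref{lcomp} with $f=p$, and $F$ from Lemma \ref{lshape}.

\paragraph{Initialization}
Alice computes $U=G(S)+K\in\T^k$. This vector is uniform and independent of $S$. She sends $F(U)$ by $m$ steps of (\ref{sk}), with $v=1$ and power $P$. By (F3), Bob obtains $F(U)+W$, where $W$ is independent of $(S,K)$ and Gaussian with variance $1/((1+P)^m-1)$ per coordinate. Alice knows $W$ through the feedback. Bob selects the image cube nearest to $F(U)+W$, which gives him a guess of $\lambda$.

\paragraph{Iteration}
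In the remaining $\ell-1$ channel uses, Alice sends $W$ by (\ref{sk}), with the power $P'$ given by
\begin{equation}\label{power}
1+P'=(1+P)\frac{\lambda^{-2/\ell}}{\E\lambda^{-2/\ell}} .
\end{equation}
Since $\lambda$ takes finitely many values and $(1+P)^\ell\to\infty$, eventually $P'>0$. Also $\E P'=P$, so the power constraint holds by (F1).

\paragraph{Decoding}
Bob subtracts his estimate of $W$ from $F(U)+W$, inverts the affine map of the selected cube, and reduces modulo $1$. Calling the result $\widehat U$, he outputs $\hS=H(\widehat U-K)$.

\subsubsection{Leakage and distortion}

The pair $(X^n,Y^n)$ is a function of $(U,\eta^n)$. It is therefore independent of $S$, and Lemma \ref{lkey} applies for every $\delta>0$.

Let $\xi$ be the final error of Alice's recursion for $W$, divided by $\lambda$. If Bob selects the correct cube, then $\widehat U-K=G(S)+\xi$. By (F2), $\xi$ is centered Gaussian given $U$, with variance
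\begin{equation}\label{var}
\frac{\lambda^{-2}(1+P')^{-(\ell-1)}}{(1+P)^m-1}
=\frac{\lambda^{-2/\ell}\big(\E\lambda^{-2/\ell}\big)^{\ell-1}}{1-(1+P)^{-m}}\,\tau^2
\end{equation}
per coordinate. This is $O(\tau^2)$ uniformly in $U$. By the monotonicity of power means,
\begin{equation}
\frac1k\E|\xi|^2=(1+o(1))\big(\E\lambda^{-2/\ell}\big)^\ell\tau^2\le(1+o(1))(M_{n_0}+\zeta)\tau^2 .
\end{equation}

Let $\mathcal B$ be the event that Bob selects a wrong cube or that $|\xi|>\sqrt\tau$. By the Gaussian tail bound, $\PP[\mathcal B]$ tends to zero faster than every power of $\tau$. Both $\xi$ and $\mathcal B$ are determined by $(U,\eta^n)$, so they are independent of $S$. Lemma \ref{lcomp} now gives
\begin{equation}\label{mse}
\E|S-\hS|^2\le(\|p\|_\alpha+\zeta)\,\E|\xi|^2+\tau^3+2\big(\E|S|^2+\tau^{-2b}\big)\PP[\mathcal B].
\end{equation}
The distortion is thus at most $(1+o(1))(\|p\|_\alpha+\zeta)(M_{n_0}+\zeta)(1+P)^{-n}$. Let $\zeta\to0$, and in regime (b) also let $n_0\to\infty$. This proves Theorem \ref{th1}.

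\subsection{Proof of Theorem \ref{th2}}\label{pf2}

\subsubsection{Converse}

Let $D_0=\liminf PD_{\rm str}(1,P,\delta)$, which we may assume finite. Lemma \ref{llim}(a), with $n=1$ and $\delta_0=\delta$, gives a pair $(S,V)$ that is feasible in (\ref{Psi}), together with $\Delta$ satisfying $\E|\Delta|^2\le kD_0$.

Let $u\ge0$ be continuous with compact support, and let $A$ and $w$ be as in (\ref{w}). Take $T(s,v,z)=u(v)^{1+k/2}\phi_{w(s)u(v)}(z)$ where $u(v)>0$, and $T=0$ elsewhere. On $\{S\in A,\ u(V)>0\}$, the integrand in (\ref{L3}) is
\begin{equation}
w(S)u(V)\exp\Big(\frac{|\eta_1|^2}2-\frac{|\Delta|^2}{2w(S)u(V)}\Big).
\end{equation}
Using $e^x\ge1+x$ and the independence of $\eta_1$ from $(S,V)$, we get
\begin{equation}
\int u^{1+k/2}\ge\Big(1+\frac k2\Big)\E[\one_Aw(S)u(V)]-\frac k2D_0 .
\end{equation}
Letting $a\to\int p^\alpha$ yields
\begin{equation}
D_0\ge\frac{k+2}k\int u\,d\nu-\frac2k\int u^{1+k/2}.
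\end{equation}
This holds for every such $u$. So $u\mapsto\int u\,d\nu$ is bounded in the norm of $L^{1+k/2}$, and $\nu$ has a density in the dual space $L^{1/\alpha}$. Letting $u\to\nu^{2/k}$ in $L^{1+k/2}$ gives $D_0\ge\int\nu^{1/\alpha}\ge\Psi(\delta)$.

\subsubsection{Achievability}

Take a feasible pair $(S,V)$ with finite objective, and let $\zeta>0$ be small. Replace $V$ by an independent uniform point of $[-1,1)^k$ with probability $\zeta$, and also whenever $V\notin[-R,R)^k$. For large $R$, the new $V$ is bounded and satisfies $\E|V|^2\le k$ and $I(S;V)\le(1-\zeta)\delta$. The new $\nu$ tends to the old one in $L^{1/\alpha}$ as $\zeta\to0$ and $R\to\infty$. So we may assume that $V$ is bounded and that $I(S;V)<\delta$.

Cover the range of $V$ by finitely many disjoint cubes $B_i$ of side $h$, with centers $v_i$. Let $\Theta$ be a label whose conditional probabilities $\PP[\Theta=i\,|\,S=s]$ are multiples of $1/r$ and lie within $1/r$ of $\PP[V\in B_i\,|\,S=s]$. Put $\nu_i=\E[p(S)^{\alpha-1}\one\{\Theta=i\}]$. For large $r$,
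\begin{equation}\label{label}
I(S;\Theta)\le\delta,\qquad \E\sup_{v\in B_\Theta}|v|^2\le k(1+2h)^2,\qquad h^{-2}\sum_i\nu_i^{1/\alpha}\le\int\nu^{1/\alpha}+\zeta .
\end{equation}
The first bound follows from data processing and the uniform continuity of entropy on a finite alphabet. The second follows from Minkowski's inequality. The third follows from $\nu_i\to\nu(B_i)$ and Jensen's inequality on each cube.

We generate $\Theta$ from a key. The conditional law of $\Theta$ takes finitely many values as $s$ varies. On each of its level sets, fix a map $\chi$ from $\mathbb Z_r$ to the labels that carries the uniform law to this conditional law. Also split the level set into $r$ parts on which $p^\alpha$ has equal integrals, and let $j(s)\in\mathbb Z_r$ be the index of the part containing $s$. With a key $K'$ uniform on $\mathbb Z_r$, set $\Theta=\chi(j(S)+K')$. This gives the required joint law of $(S,\Theta)$. Moreover, for every value of $K'$, the set $A_i$ of source values that receive label $i$ satisfies $\int_{A_i}p^\alpha=\nu_i$.

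Apply Lemma \ref{lcomp}, with $\tau=P^{-1/2}$, to each of the finitely many functions $p\one_{A_i}$. Note that $\|p\one_{A_i}\|_\alpha=\nu_i^{1/\alpha}$. Alice uses the compander $G$ belonging to $(K',\Theta)$. She forms $U=G(S)+K$ with an independent key $K$ uniform on $\T^k$, and sends
\begin{equation}
X=\frac{\sqrt P}{1+2h}\Big(v_\Theta+(1-\zeta)h\big(U-(\tfrac12,\dots,\tfrac12)\big)\Big).
\end{equation}
Since $U$ is independent of $(S,\Theta)$, (\ref{label}) gives $\E|X|^2\le kP$ and $I(S;X,Y)\le\delta$.

Put $\xi=(1+2h)\eta_1/((1-\zeta)h\sqrt P)$. If $P$ is large and $|\xi|\le\sqrt\tau$, Bob recovers $\Theta$ and $G(S)+\xi$, and he applies the corresponding $H$. The estimate (\ref{mse}), with arbitrarily small slack in Lemma \ref{lcomp}, and Lemma \ref{lkey} give
\begin{equation}
\limsup_{P\to\infty}PD_{\rm str}(1,P,\delta)\le\frac{(1+2h)^2}{(1-\zeta)^2}\Big(\int\nu^{1/\alpha}+\zeta\Big).
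\end{equation}
Let $h,\zeta\to0$, and take the infimum over $(S,V)$.

\subsubsection{The Gaussian source}

By scaling, assume $\sigma_s=1$. H\"older's inequality gives
\begin{equation}
\Big(\int\nu^{1/\alpha}\Big)^\alpha\ge\int p^{1-\alpha}d\nu=\E\exp\frac{|S|^2-|V|^2}{k+2}.
\end{equation}
The right side is lower semicontinuous in the law of $(S,V)$, and the feasible laws form a weakly compact set. So the right side attains its minimum. By Jensen's inequality this minimum is at least $1$. Equality would force $|V|=|S|$ almost surely, and hence $I(S;V)=\infty$. Therefore $\Psi(\delta)>1$.

\subsection{Proof of Theorem \ref{th3}}\label{pf3}

By scaling, assume $\sigma_s=1$. Write $M=M_{n-1}$, $c=c_{n-1}$ and $\rho=\rho_{n-1}=\frac{n+1}{n+2}$.

\subsubsection{Converse}

Suppose that a threshold at most $t^2P^{-n}$ is attained along a sequence with $P\to\infty$ and vanishing leakage. In the limit of Lemma \ref{llim}(a), $V^n$ is independent of $S$, and the event $\mathcal G=\{|\Delta|\le t\}$ has probability at least $1-\varepsilon$. By (\ref{ident}),
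\begin{equation}
q(v)=\frac c\rho\,u_{n-1}(v_1)^{(n+1)/2}\,\phi_{u_{n-1}(v_1)/\rho}(v_2^n),
\end{equation}
extended by zero where $u_{n-1}(v_1)=0$, is a lower semicontinuous probability density. Apply (\ref{L3}) to $T=q(v)\one\{|z|<t'\}$ and let $t'\downarrow t$. This gives
\begin{equation}\label{vol}
\E\Big[\one_{\mathcal G}\frac{q(V^n)}{\phi(S)\phi(\eta^n)}\Big]\le2t .
\end{equation}

Put $x=L-\ln L$, so that $1\le x\le L$. Define a probability measure $\widetilde\PP$ by
\begin{equation}
\frac{d\widetilde\PP}{d\PP}=\frac{\one\{S^2+\eta_n^2\le2x\}}{2\pi x\,\phi(S)\phi(\eta_n)}\le\frac{e^x}x .
\end{equation}
Then $\widetilde\PP[\mathcal G^c]\le\varepsilon e^x/x\le x^{-2}$. Under $\PP$, the pair $(S,\eta_n)$ is independent of $V^n$, and it is also independent of $(V_1,\eta^{n-1})$. Each of these two vectors therefore keeps its law under $\widetilde\PP$.

Let $u=u_{n-1}(V_1)$. Where $u>0$, we have
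\begin{equation}
\frac{q(V^n)}{\phi(\eta^{n-1})}=\frac{\sqrt M}\rho\,u\exp\Big(\frac{|\eta^{n-1}|^2}2-\frac{\rho|V_2^n|^2}{2u}\Big)
\ge\frac{\sqrt M}\rho\Big[u\Big(1+\frac{|\eta^{n-1}|^2}2\Big)-\frac\rho2|V_2^n|^2\Big].
\end{equation}
The final bound also holds where $u=0$. The variable $u(1+|\eta^{n-1}|^2/2)$ has $L^2(\widetilde\PP)$ norm at most $1+\frac{\sqrt3}2(n-1)\le n$. By the Cauchy-Schwarz inequality, its integral over $\mathcal G^c$ is at most $n/x$. Hence (\ref{vol}) gives
\begin{equation}
2t\ge2\pi x\frac{\sqrt M}\rho\Big[\frac{n+1}2\E u-\frac\rho2\E|V_2^n|^2-\frac nx\Big]\ge2\pi x\frac{\sqrt M}\rho\Big[\rho-\frac nx\Big].
\end{equation}
The last step uses $\frac{n+1}2\E u\ge\frac\rho2(n+2-\E V_1^2)$ and $\E|V^n|^2\le n$. Since $n/\rho<n+1=N$, we conclude that $t/(\pi\sqrt M)\ge L-\ln L-N$.

\subsubsection{Achievability}

Let $t>\pi L\sqrt M$. Choose $\zeta>0$ and $r>0$ such that $r^2/2>L$ and $t=\frac12\pi r^2\sqrt{M+\zeta}$. We use the procedure of Section \ref{scheme} with $m=1$ and two changes.

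The first change makes the error variance constant. If $n=1$, take $F(U)=\sqrt{12}(U-\frac12)$, and note that $M_0=1/12$. If $n\ge2$, take $F$ from Lemma \ref{lshape} with $n_0=n-1$, and replace the exponent $-2/\ell$ in (\ref{power}) by $-2/(n-1)$. In both cases the left side of (\ref{var}) is a constant $\sigma^2\le(M+\zeta)P^{-n}$. Thus $\xi=\sigma\xi_0$, where $\xi_0$ is standard Gaussian and independent of $S$.

The second change is the compander. We take
\begin{equation}
G(s)=\frac2{\pi r^2}\int_{-\infty}^s\sqrt{(r^2-z^2)_+}\,dz \pmod 1,
\end{equation}
and we let $H:[0,1)\to[-r,r)$ be its inverse on $[-r,r)$.

For $|s|<r$, we have $H(G(s)+\sigma\xi_0)-s=\sigma\xi_0/G'(s)+o(\sigma)$ as $\sigma\to0$. So when Bob selects the correct cube,
\begin{equation}
P^{n/2}|\hS-s|\le\frac{t\,|\xi_0|}{\sqrt{r^2-s^2}}+o(1).
\end{equation}
The probability of a wrong cube tends to zero. Hence the excess-distortion probability at threshold $t^2P^{-n}$ has upper limit at most
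\begin{equation}
\PP[S^2+\xi_0^2\ge r^2]=e^{-r^2/2}<\varepsilon .
\end{equation}
As before, $(X^n,Y^n)$ is independent of $S$, so Lemma \ref{lkey} gives one-shot codes for every $\delta>0$. Letting $t\downarrow\pi L\sqrt M$ completes the proof.

\section{Conclusion and Future Work}

On the AWGN wiretap channel with noise-free feedback, one idle channel use supplies an unlimited and almost secret key. The key does not make analog secrecy free, because the law of the transmitted signal must still be the same for all source values. We computed the resulting mean-squared error exactly at high SNR and vanishing leakage, for every fixed blocklength, and found that R\'enyi entropies take the place of Shannon entropies.

Several questions remain open. We have the high-SNR tradeoff at a fixed positive leakage only for streams with $N=1$. Theorem \ref{th3} leaves a gap at moderate $\varepsilon$. It would also be useful to know how much feedback precision is needed to approach these limits.

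\appendices

\section{Proof of Lemma \ref{lkey}}\label{appA}

Alice sends $X_0=0$ in an initial channel use. Let $\Phi$ be the standard Gaussian distribution function, and let $Y_{0,1}$ be the first coordinate of $Y_0$. Then $\Phi(Y_{0,1})$ is uniform. Let $B^m$ be its first $m$ binary digits, and put $K=2^m\Phi(Y_{0,1})\bmod1$. Both Alice and Bob know $K$. It is uniform and independent of $B^m$, so
\begin{equation}
I(B^m;\widetilde Z_0)+I(K;\widetilde Z_0)\le I(Y_{0,1};\widetilde Z_0)=\tfrac12\ln(1+\widetilde\sigma_e^{-2}).
\end{equation}
As $m\to\infty$, the first term increases to the right side. Hence $I(K;\widetilde Z_0)\le\delta$ for large $m$.

For the one-shot code, run the keyed code with this key, and put $O=(X^n,Y^n)$. The eavesdropper's observations are a function of $(O,\widetilde Z_0)$ and independent noise. Since $\widetilde Z_0-K-(S,O)$ is a Markov chain,
\begin{equation}
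I(S;O,\widetilde Z_0)\le I(S;O)+I(S,O;\widetilde Z_0)\le n\delta+I(K;\widetilde Z_0)\le(n+1)\delta .
\end{equation}

For the stream, keep the first frame idle and put $\hS_1=0$. Split the digits of $K$ into $J-1$ independent uniform keys, and run the keyed code in each remaining frame. The same argument bounds the total leakage by $(J-1)n\delta+\delta\le Jn\delta$. The contribution of the first frame to the distortion vanishes as $J\to\infty$.

\section{Proof of Lemma \ref{llim}}\label{appB}

\subsection{Keyed codes}

Every keyed code, of any power, satisfies (\ref{cm}) for all lower semicontinuous $T\ge0$. Indeed, given $(K,\Omega)$, the pair $(S,Y^n)$ has density
\begin{equation}
p(s)\prod_{i=1}^n\phi\big(y_i-\varphi_i(s,K,\Omega,y^{i-1})\big),
\end{equation}
and this is the denominator in (\ref{cm}). The conditional expectation is therefore at most $\iint T(s,\psi(K,y),y)\,ds\,dy$, which is at most the right side of (\ref{cm}).

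\subsection{Streaming codes}

Let $j$ be the random frame. Take $K=(j,Y^{(j-1)n})$ as the key and $(S^{j-1},\Omega)$ as Alice's private randomness. By causality, these are independent of $S=S_j$, so the random frame is a keyed code. Let $Z^n$ be the output of the forward tap in this frame. Since the source symbols are independent,
\begin{equation}
I(S;Z^n)\le I(S;Z^n\,|\,j)\le\frac1JI(S^J;Z^{Jn}).
\end{equation}
Thus $I(S;Z^n)$ is at most $n$ times the leakage rate.

\subsection{One-shot codes}

Here $I(S;Z^n)\to0$ and $I(S;Z_0)\to0$. We show that $Y_0$ is almost independent of $S$. Let $\omega_s$ be the law of $X_0$ given $S=s$, minus the law of $X_0$. The Fourier transform of $\phi_{\sigma_e^2}$ has no zeros. So by Wiener's approximation theorem, for each $\zeta>0$ there is $g\in L^1(\R^k)$ with $\|\phi-g*\phi_{\sigma_e^2}\|_1\le\zeta$. With Pinsker's inequality,
\begin{equation}
\E\|\omega_S*\phi\|_1\le2\zeta+\|g\|_1\,\E\|\omega_S*\phi_{\sigma_e^2}\|_1\le2\zeta+\|g\|_1\sqrt{2I(S;Z_0)} .
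\end{equation}
Hence the total variation distance between the law of $(S,Y_0)$ and the product of its marginals tends to zero.

Define a keyed code as follows. The key $K$ has the law of $Y_0$ and is independent of $S$. Using fresh private randomness, Alice draws $\Omega$ from its original conditional law given $S$ and $Y_0=K$. Both parties then run the original code in uses $1,\dots,n$, with $K$ in place of $Y_0$. The laws of $(S,X^n,\eta^n,\hS)$ under the two codes differ by $o(1)$ in total variation. They therefore have the same weak limits, with or without scaling.

\subsection{Passing to the limit}

The vectors in the lemma are tight, by the second-moment bounds and the compactness of $\R^k\cup\{\infty\}$. Append the coordinate $1/p(S)$, and take a convergent subsequence. The law of $(S,1/p(S))$ is the same for all codes, so the additional coordinate of the limit is again $1/p(S)$.

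Independence is preserved under weak limits, which gives (L1). Fatou's lemma gives $\E|V^n|^2\le nk$.

In case (a), $(S,Z^n/\sqrt P)$ converges in law to $(S,V^n)$. Lower semicontinuity of mutual information then gives $I(S;V^n)\le n\delta_0$. In case (b), it shows that $S$ is independent of $X^n+\eta_e^n$ in the limit, where $\eta_e^n$ is independent of $(S,X^n)$. Dividing the joint characteristic function by that of $\eta_e^n$ shows that $S$ is independent of $X^n$. This proves (L2).

In case (b), (\ref{cm}) passes from the keyed codes to the limit by the portmanteau theorem. In case (a), apply (\ref{cm}) for the keyed codes to the function
\begin{equation}
(s,\hat s,y)\longmapsto T\big(\hat s,\ y/\sqrt P,\ P^{n/2}(s-\hat s)\big).
\end{equation}
The Jacobians $P^{-nk/2}$ and $P^{nk/2}$ cancel, so the right side is that of (\ref{L3}). The integrand on the left side is
\begin{equation}
\frac{T\big(S-P^{-n/2}\Delta,\ V^n+P^{-1/2}\eta^n,\ \Delta\big)}{p(S)\phi(\eta^n)} .
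\end{equation}
Extended by zero at $\Delta=\infty$, it is a nonnegative lower semicontinuous function of $(1/P,1/p(S),S,V^n,\eta^n,\Delta)$. The portmanteau theorem gives (L3).

\section{Proofs of Lemmas \ref{lcomp} and \ref{lshape}}\label{appC}

Both proofs use a packing fact. Suppose finitely many cubes have total volume less than that of a box. Cut each of them into $r^k$ congruent cubes. If $r$ is large, the pieces can be translated into the box so that they are at positive distance from each other and from its boundary. To see this, divide the box into slabs, one for each cube and each of larger volume than its cube. In each slab, place the pieces on a grid whose spacing is slightly larger than their side.

\subsection{Proof of Lemma \ref{lcomp}}

We map cells of $\R^k$ into $(0,1)^k$ by dilations and translations. Let $\zeta'>0$ be small, and reserve the slab of width $\zeta'$ in which the first coordinate exceeds $1-\zeta'$.

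\emph{Tails.} Let $A_i=[-2^i,2^i)^k\setminus[-2^{i-1},2^{i-1})^k$ and $\lambda_i=\zeta'i^{-2}2^{-i-1}$. By the moment assumption, we can fix $i_0\ge4$ with
\begin{equation}
\sum_{i>i_0}\lambda_i^{-2}\int_{A_i}f\le\zeta' .
\end{equation}
The set $\lambda_iA_i$ lies in a cube of side $\zeta'i^{-2}$. Place these cubes, for $i>i_0$, in a row in the interior of the reserved slab, leaving a gap $\zeta'i^{-2}$ after the $i$-th. The row has length at most $\zeta'/2$.

We use only the shells with $i\le i_1=\lceil\frac4\theta\log_2\frac1\tau\rceil$. All $s$ outside $[-2^{i_1},2^{i_1})^k$ are sent to one further interior point of the slab, away from the row, and will be decoded as $0$. They contribute $O(2^{-\theta i_1})=O(\tau^4)$ to the error.

\emph{Bulk.} Divide $[-2^{i_0},2^{i_0})^k$ into small congruent cubes. Let $\bar f$ be the average of $f$ on each cube, and let $\bar f=0$ outside the bulk. As the mesh shrinks, $\bar f\to f$ in $L^1$ on the bulk. So we may assume $\|\bar f\|_\alpha\le\|f\|_\alpha+\zeta'$. Discard the cubes with $\bar f=0$, on which $G$ may be arbitrary. Dilate each of the others by the factor $\lambda$ with
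\begin{equation}
\lambda^k=(1-2\zeta')\,\bar f^{\alpha}\Big/\int\bar f^\alpha .
\end{equation}
The dilated cubes have total volume $1-2\zeta'$, so the packing fact places them outside the reserved slab. Since $1-2\alpha/k=\alpha$, the integral of $\lambda^{-2}f$ over the bulk equals $(1-2\zeta')^{-2/k}\|\bar f\|_\alpha$.

\emph{Decoder.} This defines $G$. The distances between distinct images, and from the images to the boundary of the unit cube, are at least a constant times $\ln^{-2}(1/\tau)$. For small $\tau$ they exceed $2\sqrt\tau$. On the $\sqrt\tau$-neighborhood of each image cube, let $H$ be the inverse affine map, and let $H=0$ elsewhere. Then $|H|=O(2^{i_1})$, so $|H|\le\tau^{-1-4/\theta}$ for small $\tau$.

If $|\xi|\le\sqrt\tau$, the error on a cell with factor $\lambda$ is exactly $|\xi|/\lambda$. The total squared error is thus at most
\begin{equation}
\big[(1-2\zeta')^{-2/k}(\|f\|_\alpha+\zeta')+\zeta'\big]|\xi|^2+\tau^3 .
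\end{equation}
Taking $\zeta'$ small proves the lemma.

\subsection{Proof of Lemma \ref{lshape}}

The density $\mu_{n_0}$ is continuous, has compact support, and has second moment $k$. Contract it slightly, take its masses on a fine grid of cubes $B_j$ of side $h$, and round these masses to multiples $\pi_j$ of $r^{-k}$ that sum to one, with $r$ large. Discard the cubes with $\pi_j=0$. By (\ref{ident}), this can be done so that
\begin{equation}
\sum_j\pi_j\sup_{v\in B_j}|v|^2\le k,\qquad \Big(\sum_j\pi_j\big(\pi_j/h^k\big)^{2/(n_0k)}\Big)^{n_0}\le M_{n_0}+\frac\zeta2 .
\end{equation}

Cut $[0,1)^k$ into $r^k$ congruent cubes, and assign $\pi_jr^k$ of them to $B_j$. Dilate these by $\lambda_j=(1-\zeta')h\pi_j^{-1/k}$. Their total volume is then $(1-\zeta')^kh^k$, so the packing fact places them inside $B_j$. The resulting map $F$ satisfies $\E|F(U)|^2\le k$ and
\begin{equation}
\big(\E\lambda^{-2/n_0}\big)^{n_0}\le(1-\zeta')^{-2}\Big(M_{n_0}+\frac\zeta2\Big).
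\end{equation}
Taking $\zeta'$ small proves the lemma.

\begin{thebibliography}{99}

\bibitem{Su} S. Su, Y. Yang, C. Qi, X. He, B. Dai, and X. Tang, ``Secure joint source-channel coding for the AWGN channel with feedback: A finite blocklength analysis,'' arXiv:2601.07472, 2026.

\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol. 28, 1949.

\bibitem{Wyner} A. D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol. 54, 1975.

\bibitem{AC} R. Ahlswede and N. Cai, ``Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, Springer, 2006.

\bibitem{GBP} D. G\"und\"uz, D. R. Brown III, and H. V. Poor, ``Secret communication with feedback,'' arXiv:0812.1713, 2008.

\bibitem{SK} J. P. M. Schalkwijk and T. Kailath, ``A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.

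\bibitem{Li} C. Li, Y. Liang, H. V. Poor, and S. Shamai, ``Secrecy capacity of colored Gaussian noise channels with feedback,'' arXiv:1801.06702, 2018.

\bibitem{Ding} D. Ding and S. Guha, ``Noisy feedback and loss unlimited private communication,'' arXiv:1801.03996, 2018.

\bibitem{Elias} P. Elias, ``Channel capacity without coding,'' Quarterly Progress Report, MIT Research Laboratory of Electronics, 1956.

\bibitem{GN} R. G. Gallager and B. Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{KV} V. Kostina and S. Verd\'u, ``Lossy joint source-channel coding in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.

\bibitem{TFT} L. V. Truong, S. L. Fong, and V. Y. F. Tan, ``On Gaussian channels with feedback under expected power constraints and with non-vanishing error probabilities,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

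\bibitem{WN} M. P. Wilson and K. Narayanan, ``Transmitting an analog Gaussian source over a Gaussian wiretap channel under SNR mismatch,'' arXiv:0908.2203, 2009.

\bibitem{YLL} L. Yu, H. Li, and W. Li, ``Source-channel secrecy for Shannon cipher system,'' arXiv:1601.04396, 2016.

\bibitem{KM} Y. Kaspi and N. Merhav, ``Zero-delay and causal secure source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{Wyner79} A. D. Wyner, ``An analog scrambling scheme which does not expand bandwidth, Part I: Discrete time,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.

\bibitem{Gersho} A. Gersho, ``Perfect secrecy encryption of analog signals,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 2, 1984.

\bibitem{Forney} G. D. Forney, Jr., ``On the role of MMSE estimation in approaching the information-theoretic limits of linear Gaussian channels: Shannon meets Wiener,'' in \emph{Proc. Allerton Conf.}, 2003.

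\bibitem{PD} P. F. Panter and W. Dite, ``Quantization distortion in pulse-count modulation with nonuniform spacing of levels,'' \emph{Proc. IRE}, vol. 39, 1951.

\bibitem{Zador} P. L. Zador, ``Asymptotic quantization error of continuous signals and the quantization dimension,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.

\bibitem{TZI} S. Tridenski, R. Zamir, and A. Ingber, ``The Ziv-Zakai-R\'enyi bound for joint source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{CHV} J. Costa, A. Hero, and C. Vignat, ``On solutions to multivariate maximum $\alpha$-entropy problems,'' in \emph{Proc. EMMCVPR}, LNCS 2683, Springer, 2003.

\bibitem{LYZ} E. Lutwak, D. Yang, and G. Zhang, ``Moment-entropy inequalities for a random vector,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

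\end{thebibliography}

\end{document}
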